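# Where on the Privacy Frontier? Minimizing Privacy Violations in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Tang show that a first-price auction must reveal unnecessary information to the auctioneer or to bidders. We ask which protocol makes such violations least likely. For finite, interleaved bid grids, any independent priors, and any weights on the two kinds of violation, we find the exact minimum over all bilateral protocols, including randomized ones. An optimal protocol questions each bidder along a binary search tree built from a simple index. With $n\ge3$ symmetric bidders and equally likely types, it collects sealed bids above a fixed level and then runs a descending clock. With equal weights and fine grids, its loss per bidder is asymptotic to $2\ln n/n$, while each of Gao and Tang's four first-price protocols loses at least $(n-1)/(n+1)$.

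**Keywords:** Extensive-Form Mechanism Design, Privacy, Auctions, Search Trees
**JEL Codes:** D44, D47, D82.

## 1 Introduction

A seller who has settled on a first-price rule must still decide how to collect the bids. Sealed envelopes show her every losing bid. A descending clock hides those bids from her, but shows the losers the winning one. Gao and Tang (2025) prove that no deterministic protocol avoids both leaks. They call the undominated protocols the *Privacy Frontier* and place four first-price formats on it. Because dominance is a partial order, it does not say how much of one kind of privacy must be given up for the other. We ask: at what rate can the two be exchanged, and which protocol obtains that rate?

We keep Gao and Tang's notion of a violation, a pair of type profiles that someone can tell apart without needing to. We weight each pair by its probability, and let the designer put separate weights on each bidder and each kind of violation.

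Consider a losing bidder whose type is $x$, when any type up to $w$ would have lost. At the end of any protocol there is a highest type $t$ consistent with her answers, and $x\le t\le w$. The auctioneer has learned that the bidder's type is at most $t$. The bidder has learned that type $t$ would also have lost. So the part of the losing margin above $t$ leaks to the auctioneer, and the part below $t$ leaks to the bidder. The cheapest place to split the margin maximizes the index
$$\Phi(t)=a\,F(t)-b\,Q(t)$$
over $[x,w]$. Here $F(t)$ is the quantile of type $t$, $Q(t)$ is its probability of winning, and $a,b$ are the weights.

Can one protocol make the best split for every bidder at every profile, although it starts out knowing neither $x$ nor $w$? Theorem 1 shows that it can. A single binary search tree finds the maximizer of $\Phi$ on every interval, and different bidders' trees can always be run together. We call the result a *search auction*. The theorem covers every pay-as-bid rule with interleaved types that can be run without unnecessary revelation to the auctioneer, including multi-unit rules with unit demand. Theorem 2 is a converse. Up to what they reveal, search auctions are exactly the deterministic protocols that are optimal for some positive weights and full-support distributions. All of them lie on the Privacy Frontier, and all are strategically equivalent to sealed bidding.

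For symmetric bidders with equally likely types, the solution is explicit. With two bidders, violations trade one for one. With three or more, the designer should take sealed bids above a fixed level and then run a descending clock (Theorem 3). This reverses the order of the two stages in Gao and Tang's hybrid protocol, and the order matters. With equal weights and fine grids, our loss per bidder vanishes as the market grows, while theirs does not. The second-price rule has the same optimal loss to leading order.

Section 2 sets out the model and Section 3 gives the general results. Sections 4 and 5 treat first-price and second-price auctions. Section 6 discusses earlier work and Section 7 concludes. Appendices A and B cover incentives and mutual information. The remaining proofs are in Appendix C.

## 2 Model

Bidder $i\in\{1,\dots,n\}$ has a type in $\Theta_i=\{1,\dots,m_i\}$, with $m_i\ge2$. A choice rule $\phi$ maps each type profile to an allocation and a payment for every bidder, and $\phi_i$ is bidder $i$'s part. When $i$ is fixed we drop its subscript, writing $x$ for her type and $y$ for the others' profile. Intervals of types are sets of integers.

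A *protocol* is a finite extensive game with perfect recall, together with a strategy for each type of each bidder, that produces $\phi(\theta)$ at every profile $\theta$. The auctioneer observes the terminal history. A bidder observes her type and her *view*, which consists of her own sequence of information sets and actions, her allocation, and her payment.

Gao and Tang's protocols are deterministic. We also allow chance moves and behavior strategies, provided the outcome is correct with probability one. Chance moves are part of the history, so bidders share no secret from the auctioneer.

A deterministic protocol gives each participant a partition of the type profiles. Two such protocols are *equivalent* if all these partitions agree. A deterministic protocol is on the *Privacy Frontier* if no other makes every partition weakly coarser and one strictly coarser. We use two standard facts about deterministic protocols.

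- **(F1)** Profiles $(x,y)$ and $(x',y)$ give the same history if and only if they give $i$ the same view. This is because the first difference between the histories must be an action of $i$.
- **(F2)** The auctioneer's cells are product sets. Her partition is therefore determined by comparisons that change one type at a time.

**Definition 1.** A rule is *pay-as-bid* if, for each $i$ and $y$, there is a threshold $\tau_i(y)\in\{0,\dots,m_i\}$ such that:

1. types $x>\tau_i(y)$ win and pay $p_i(x)$, where $p_i$ is strictly increasing;
2. types $x\le\tau_i(y)$ lose, pay nothing, and all lead to the same outcome.

Throughout, we assume that pay-as-bid rules are *interleaved*, meaning that $\tau_i$ takes every value in $[1,m_i-1]$. Gao and Tang make the same assumption for first-price auctions. Let $M_i=\max_y\tau_i(y)$, so $M_i\in\{m_i-1,m_i\}$.

### 2.1 Privacy Loss

Let $d_A(\theta,\theta')$ be the total variation distance between the distributions of the terminal history at $\theta$ and at $\theta'$. Define $d_i$ in the same way for bidder $i$'s view. In a deterministic protocol these distances are $0$ or $1$.

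A *specification* gives each bidder $i$ a distribution $\mu_i$ on $\Theta_i$, a distribution $\nu_i$ on $\Theta_{-i}$, and weights $a_i,b_i\ge0$. With independent priors, $\nu_i=\prod_{j\ne i}\mu_j$, but we do not require this. A specification is *positive* if all distributions have full support and all weights are positive.

**Definition 2.** Draw $x,x'\sim\mu_i$ and $y,y'\sim\nu_i$ independently, and let
$$\alpha_i=\mathbb E\big[\mathbf 1\{\phi(x,y)=\phi(x',y)\}\;d_A((x,y),(x',y))\big],$$
$$\beta_i=\mathbb E\big[\mathbf 1\{\phi_i(x,y)=\phi_i(x,y')\}\;d_i((x,y),(x,y'))\big].$$
The *privacy loss* of the protocol is $L=\sum_i(a_i\alpha_i+b_i\beta_i)$.

For a deterministic protocol, $\alpha_i$ is the probability of drawing a pair of profiles at which the auctioneer learns unnecessary information about $i$. Likewise, $\beta_i$ is the probability of drawing a pair at which $i$ learns unnecessary information. We call each such unordered pair a *violation*.

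**Definition 3.** A pay-as-bid rule is *Dutch* if some protocol has $d_A((x,y),(x',y))=0$ whenever $\phi(x,y)=\phi(x',y)$, for every bidder.

The first-price rule is Dutch. So is every greedy pay-as-bid rule, which scans bids from the highest score down and accepts a bidder whenever the set of winners stays in a given downward-closed family. To run such a rule, lower a clock through the scores and make offers only to bidders who could still be accepted. All losing types of a bidder refuse every offer, so the auctioneer cannot tell them apart. Selling $k$ units to the $k$ highest bidders is a special case.

### 2.2 Example: Three Types

Take a first-price auction with two bidders and types $\{1,2,3\}$, in which bidder 1 wins ties. Bidder 2 loses when her type $x$ is at most her rival's type $w$. For $x=1,\dots,w$, the table lists the highest type consistent with her answers. In the third protocol, she first says whether her type is 3. If it is not, she is asked more only when the answer is needed.

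| Protocol | $w=1$ | $w=2$ | $w=3$ | Violations to the auctioneer | Violations to bidder 2 |
|---|---|---|---|---|---|
| Sealed-bid | 1 | 1, 2 | 1, 2, 3 | 4 | 0 |
| Descending | 1 | 2, 2 | 3, 3, 3 | 0 | 4 |
| Ask about type 3 first | 1 | 2, 2 | 2, 2, 3 | 2 | 2 |

Each protocol commits four violations in dealing with bidder 2. They differ in who learns what, and at which profiles.

## 3 Optimal Privacy

### 3.1 Unavoidable Loss

Fix a bidder. Let $F(t)=\mu(x\le t)$ and $Q(t)=\nu(\tau(y)<t)$, and define her *index* by $\Phi(t)=aF(t)-bQ(t)$. The *cutoff* $t(v)$ of a view $v$ is the highest type whose strategy gives positive probability to all of her actions in $v$.

We state the lower bound under hypotheses that also cover second-price auctions. Every pay-as-bid rule satisfies them.

**Lemma 1.** *Fix a bidder and a function $\tau:\Theta_{-i}\to\{0,\dots,m\}$. Suppose that, for each $y$, the types $x\le\tau(y)$ all give one outcome, in which she loses and pays nothing, and no higher type gives that outcome. In any protocol, $x\le t(v)\le\tau(y)$ almost surely whenever $x\le\tau(y)$, and*
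$$\alpha\ge2\,\mathbb E\big[\mathbf 1\{x\le\tau(y)\}\,\big(F(\tau(y))-F(t(v))\big)\big],\tag{1}$$
$$\beta\ge2\,\mathbb E\big[\mathbf 1\{x\le\tau(y)\}\,\big(Q(t(v))-Q(x)\big)\big].\tag{2}$$
*Here $v$ is her view at $(x,y)$.*

In the weighted sum of (1) and (2), the cutoff enters only through $-\Phi(t(v))$. Every protocol for a pay-as-bid rule therefore loses at least
$$L^*=2\sum_i\mathbb E\Big[\mathbf 1\{x\le\tau_i(y)\}\Big(a_iF_i(\tau_i(y))-b_iQ_i(x)-\max_{x\le t\le\tau_i(y)}\Phi_i(t)\Big)\Big].$$

### 3.2 Search Auctions

A *search tree* on an interval $[l,u]$ consists of a root $r\in[l,u]$ and search trees on $[l,r-1]$ and $[r+1,u]$. The tree on an empty interval is empty. Node $t$ stands for the question "Is your type above $t$?" The answer no leads to the left subtree, and yes leads to the right. At $t=m$, no is the only available answer.

Let $T$ be a search tree on $[1,M]$. For $x\le w$, write $T(x,w)$ for the node in $[x,w]$ closest to the root. If the subtree rooted at $t$ spans $[l_t,u_t]$, then
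$$T(x,w)=t\iff l_t\le x\le t\le w\le u_t.\tag{3}$$

An *index tree* takes a maximizer of $\Phi$ as the root of each interval in the recursion. In an index tree, $T(x,w)$ maximizes $\Phi$ on $[x,w]$ for *every* $x\le w$. Indeed, by (3), it lies in $[x,w]$ and maximizes $\Phi$ on an interval containing $[x,w]$.

**Definition 4** (*Search auction*). Fix a search tree $T_i$ on $[1,M_i]$ for each bidder. Each bidder privately answers the questions in her own tree, starting from the root. Her information sets are its nodes. After a yes she continues. After a no she is *paused* at that node. She is finished when she moves to an empty subtree.

Start the bidders in index order. Whenever all are paused or finished, let $C=\prod_jC_j$ be the set of profiles consistent with the answers so far. If some bidder $i$ is paused at a node $t$ with $\tau_i(y)<t$ for all $y\in C_{-i}$, resume the lowest-indexed such bidder. Otherwise stop, and choose the value of $\phi$ on $C$.

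In words, a bidder who says no is contacted again only once her highest remaining type is certain to win. One might fear a deadlock, in which each bidder waits for information that only another paused bidder can give. The next lemma rules this out, however different the trees are.

**Lemma 2.** *If $\phi$ is Dutch, every search auction stops with $\phi$ constant on $C$. A winner answers every question on her path through her tree. A loser's last question is $T_i(x,\tau_i(y))$.*

**Theorem 1.** *Let $\phi$ be pay-as-bid, and fix any specification.*

1. *Every protocol, deterministic or randomized, has $L\ge L^*$.*
2. *If $\phi$ is Dutch, every search auction with index trees has $L=L^*$.*

*If $\phi$ is not Dutch, there is a specification for which no protocol attains $L^*$.*

For Dutch rules, then, randomization is of no use, and the problem separates across bidders. The designer needs only each bidder's type distribution and interim allocation. The same split is also optimal at each losing profile separately, not just on average.

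### 3.3 Optimal Protocols and the Privacy Frontier

Which protocols can be optimal as the weights and distributions vary?

**Theorem 2.** *Let $\phi$ be Dutch. A deterministic protocol minimizes $L$ for some positive specification if and only if it is equivalent to a search auction. Moreover, each search auction is, up to equivalence, the only deterministic minimizer for some positive specification. Every search auction lies on the Privacy Frontier, and different profiles of trees give inequivalent protocols.*

The frontier thus has at least $\prod_i\frac1{M_i+1}\binom{2M_i}{M_i}$ distinct points, a product of Catalan numbers. We do not claim that these exhaust it, since an undominated protocol need not minimize any loss of our form. Note also that the specifications in Theorem 2 need not come from a common prior.

Three of Gao and Tang's formats are equivalent to search auctions. Sealed bidding has $T_i(x,w)=x$. The descending auction has $T_i(x,w)=w$. The descending-holdout protocol uses the second tree for one bidder and the first for all the others.

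## 4 First-Price Auctions

In this section, bidders have $m$ independent, equally likely types and a common strictly increasing bid function. This describes any continuous value distribution discretized at its quantiles. Ties go to the lower index, and all bidders have the same weights $a,b>0$. Then $M_1=m-1$, $M_i=m$ for $i\ge2$, and
$$\Phi_i(t)=a\,\frac tm-b\,\frac{(t-1)^{i-1}\,t^{\,n-i}}{m^{n-1}}.\tag{4}$$

With two bidders and equal weights, the index is constant. This explains the tie in Section 2.2.

**Proposition 1.** *With two bidders, every deterministic protocol has at least $1^2+2^2+\dots+(m-1)^2$ violations. Equality holds exactly for the protocols equivalent to search auctions.*

### 4.1 Sealed-Bid Then Descending Protocol

With more bidders, the index is strictly concave, and the optimal tree has a familiar description.

**Definition 5.** The *sealed-bid then descending* protocol has a reporting level $r_i$ for each bidder. First, each bidder privately reports her type if it exceeds $r_i$, and otherwise passes. The auctioneer then runs the descending auction. She answers an offer herself when it is addressed to a bidder who has reported, or when it concerns a type above $r_i$.

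**Theorem 3.** *Let $n\ge3$. The sealed-bid then descending protocol with $r_i\in\arg\max_{[1,M_i]}\Phi_i$ minimizes $L$ over all protocols. Every deterministic minimizer is equivalent to such a protocol. As $m\to\infty$,*
$$\frac{r_i}m\to s=\min\Big\{1,\Big(\frac a{(n-1)b}\Big)^{1/(n-2)}\Big\},$$
$$\alpha_i\to2\int_s^1q(1-q^{n-1})\,dq,\qquad\beta_i\to2(n-1)\int_0^sq^{n-1}(1-q^{n-1})\,dq.$$
*If $a=b$, the limit of $\alpha_i+\beta_i$ is $(2+o(1))\ln n/n$ as $n\to\infty$.*

Varying $s$ traces out the tradeoff in the fine-grid limit. The rate of exchange is
$$-\frac{d\beta}{d\alpha}=(n-1)s^{n-2}.$$

Why should the sealed stage come first? A bidder's own type is spread evenly over the quantiles, while her best rival's type is concentrated near the top. Questions about high types rarely expose her, and stopping a clock among those types tells her a great deal. Among low types the comparison is reversed. With equal weights and many bidders, about $\ln n$ of them report, and with probability $1-O(1/n)$ nobody is questioned twice.

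### 4.2 Comparison with Other Formats

Gao and Tang's hybrid runs a clock down to some quantile $p$ and takes sealed bids if nobody has claimed the object. Let
$$\bar\alpha=\frac{n-1}{n+1},\qquad\bar\beta=\frac{2(n-1)^2}{n(2n-1)}.$$

**Proposition 2.** *Let $n\ge3$. As $m\to\infty$, $(\alpha_i,\beta_i)$ converges to $(\bar\alpha,0)$ under sealed bidding and to $(0,\bar\beta)$ under the descending auction. Under the descending then sealed-bid protocol it converges to*
$$\big(\bar\alpha\,p^{n+1},\ \bar\beta\,(1-p^{2n-1})\big).$$
*For these three protocols and for descending-holdout, the limit of $\frac1n\sum_i(\alpha_i+\beta_i)$ is at least $(n-1)/(n+1)$.*

For $0<p<1$, the hybrid is therefore worse on both counts than a public lottery between sealed bidding and the descending auction. Any probability of sealed bidding strictly between $p^{2n-1}$ and $p^{n+1}$ will do. The table gives the limiting loss per bidder when $a=b=1$.

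| $n$ | Reporting quantile $s$ | Optimum | Sealed-bid | Descending |
|---|---|---|---|---|
| 3 | 0.500 | 0.423 | 0.500 | 0.533 |
| 10 | 0.760 | 0.360 | 0.818 | 0.853 |
| 100 | 0.954 | 0.088 | 0.980 | 0.985 |

## 5 Second-Price Auctions

Keep the types and tie-breaking of Section 4, and set $a=b=1$. As in Gao and Tang's second-price rule, the winner now pays the lowest type with which she would have won. Their ascending auction is on the Privacy Frontier, but it shows the auctioneer every losing value. In the fine-grid limit, its loss per bidder is at least the probability that two draws fall below the second-highest rival's type. That probability is $\frac{(n-1)(n-2)}{n(n+1)}$, which tends to one.

Theorem 1 does not apply to this rule, and we do not know the exact optimum. Lemma 1 still determines its leading term.

**Proposition 3.** *Let $\ell(n,m)$ be the infimum of $L/n$ over all protocols for the second-price rule. Both $\liminf_m\ell(n,m)$ and $\limsup_m\ell(n,m)$ are $(2+o(1))\ln n/n$ as $n\to\infty$. This rate is achieved by taking sealed bids above a common level and, if fewer than two arrive, running a descending clock until the two highest bidders and their types are known.*

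## 6 Related Literature

The model, the two kinds of violation, and the Privacy Frontier are due to Gao and Tang (2025). Our Lemma 1 is a quantitative, randomized version of their Lemma 1 for threshold rules. Brandt and Sandholm (2008) and Haupt and Hitzig (2026) establish the privacy of the descending auction, and our Dutch rules are the pay-as-bid rules that are contextually private in Haupt and Hitzig's sense. For Vickrey rules, Chew, Wang and Zheng (2026) construct a protocol whose violations are minimal under inclusion, and Nakamura and Okamoto (2026) show that protecting losers conflicts with credibility. Both papers concern privacy from the auctioneer alone. Eilat, Eliaz and Mu (2021) measure what a designer learns by relative entropy.

Questioning bidders by binary search is not new. Grigorieva, Herings, Müller and Vermeulen (2006) study the communication cost of the bisection auction, which is strategically equivalent to the Vickrey auction. Feigenbaum, Jaggard and Schapira (2009) define privacy-approximation ratios, both toward an observer and between two parties, and evaluate bisection protocols and variants of them. Comi et al. (2011) and Ada et al. (2014) continue that work. The closest exact optimality result we know is that of Vaishampayan (2017): bisection minimizes transcript entropy when two parties compare uniform numbers. Proposition 5 extends his majorization argument to many bidders and arbitrary independent priors. Sarne, Shamoun and Rata (2010) solicit reports beyond a threshold in order to reduce search costs. We know of no earlier exact solution of the tradeoff between the auctioneer and the bidders.

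Our proofs borrow three tools. The product form of transcript probabilities is standard; see Bar-Yossef et al. (2004). Lemma 2 adapts the first-informative-message argument of Kushilevitz (1992) and Haupt and Hitzig. Index trees are the Cartesian trees of Vuillemin (1980), whose use for range maxima goes back to Gabow, Bentley and Tarjan (1984). The tie in Proposition 1 also parallels Dasgupta's (2016) observation that all binary hierarchies on a clique have the same cost.

## 7 Conclusion

For a first-price rule, each loser's margin must be divided between what the auctioneer learns and what the loser learns. One index gives the best division, and a search auction carries it out for everyone at once. In large symmetric markets with fine grids, the conflict between the two kinds of privacy is severe for the standard formats and mild for the optimal one.

The best tree depends on how privacy is measured, and Theorem 3 is specific to the probability of a violation. The class of search auctions is less sensitive, since it also contains a deterministic protocol of least total mutual information (Appendix B). The exact second-price optimum remains open. There the winner's value also needs protection, so the auctioneer may want to pause bidders after a yes as well as after a no.

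## Appendix A: Incentives

Gao and Tang note that a dynamic implementation can destroy Bayesian incentive compatibility. Search auctions do not. Like them, we take bidders' payoffs to depend only on types and the outcome.

**Proposition 4.** *For a Dutch rule $\phi$, every search auction has the same reduced normal form as the direct mechanism for $\phi$. In particular, truthful answering is a Bayes–Nash equilibrium whenever truthful reporting is one.*

*Proof.* A pure strategy selects one complete path through the bidder's tree, and play never takes her off that path. Complete paths correspond one to one with types. Every pure strategy therefore plays exactly as the truthful strategy of some type does. By Lemma 2, the outcome is $\phi$ evaluated at these types. ∎

## Appendix B: Mutual Information

**Proposition 5.** *Let $\phi$ be Dutch and let types be independent. Write $z$ for the terminal history and $v_i$ for bidder $i$'s view. Among deterministic protocols, some search auction minimizes*
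$$I(\theta;z)+\sum_iI(\theta_{-i};v_i\mid\theta_i).$$

*Proof.* Fix a deterministic protocol. The profiles that give $i$ the view $v_i$ form a product $A_i\times B_i$, where $A_i$ is the set of types that take her actions in $v_i$. The auctioneer's cell is $\prod_iA_i$. By independence, the objective is
$$\sum_i\mathbb E\big[-\log\mu_i(A_i)-\log\nu_i(B_i)\big]=\sum_iH(v_i).$$
By Lemma 2, it suffices to find, for each bidder separately, a tree that does not increase $H(v_i)$.

A winning view determines her type through her payment, and a search auction has at most one winning view per type. So under any tree, the contribution of winning views to the entropy does not increase.

List the losing views in decreasing order of probability, with cutoffs $t_1,t_2,\dots$. Build $T$ by taking as the root of each interval the first listed cutoff that it contains, or any element if it contains none. Suppose $(x,y)$ gives one of the first $j$ views. By Lemma 1, $[x,\tau(y)]$ contains one of $t_1,\dots,t_j$. By (3), $T(x,\tau(y))\in\{t_1,\dots,t_j\}$.

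Thus the profiles giving the $j$ most likely losing views give at most $j$ views under $T$. The probabilities of the losing views under $T$ therefore majorize the original ones. Since $-p\log p$ is concave, their contribution to the entropy does not increase either. ∎

## Appendix C: Omitted Proofs

### Optimal Privacy

#### PROOF OF LEMMA 1

The probability of a terminal history $z$ at $(x,y)$ factors as $f_x(z)g_y(z)$. Here $f_x(z)$ is the product of the probabilities of bidder $i$'s actions. It depends on $z$ only through her view $v$, and $t(v)=\max\{x':f_{x'}(z)>0\}$.

Let $x\le\tau(y)$, and suppose $z$ has positive probability at $(x,y)$. Then $t(v)\ge x$. The history $z$ also has positive probability at $(t(v),y)$. So $\phi(t(v),y)=\phi(x,y)$, and hence $t(v)\le\tau(y)$.

Now let $x<x'\le\tau(y)$. The event $\{t(v)<x'\}$ has probability zero at $(x',y)$, so
$$d_A((x,y),(x',y))\ge\Pr\nolimits_{x,y}[t(v)<x'].\tag{5}$$
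In the definition of $\alpha$, keep only these pairs, each of which appears in two orders. Summing (5) against $\mu(x')$ gives $\mathbb E_{x,y}[F(\tau(y))-F(t(v))]$, which proves (1).

Similarly, let $x\le\tau(y')<\tau(y)$. The event $\{t(v)>\tau(y')\}$ has probability zero at $(x,y')$, so
$$d_i((x,y),(x,y'))\ge\Pr\nolimits_{x,y}[t(v)>\tau(y')].\tag{6}$$
In the definition of $\beta$, keep only these pairs, again in both orders. Summing (6) against $\nu(y')$ gives $\mathbb E_{x,y}[Q(t(v))-Q(x)]$, which proves (2). ∎

#### PROOF OF LEMMA 2

The auction stops because the trees are finite. A finished bidder has a single consistent type. A bidder paused at $t$ has $C_i=[l_t,t]$.

Suppose the auction stops and $\phi$ is not constant on $C$. Let $P_0$ be a protocol as in Definition 3. Some history of $P_0$ is reached with a probability that is not constant on $C$. Take a shortest such history. Its predecessor is reached with a constant probability on $C$, and this probability must be positive. The last move therefore belongs to a bidder $i$, and two types $x<x'$ in $C_i$ make it with different probabilities.

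It follows that, under $P_0$, $d_A((x,y),(x',y))>0$ for every $y\in C_{-i}$. So $\phi(x,y)\ne\phi(x',y)$, and hence $x'>\tau_i(y)$, for every $y\in C_{-i}$. Since $C_i$ has at least two elements, bidder $i$ is paused at some node $t\ge x'$. She could have been resumed, a contradiction.

Now let $(x,y)$ be the true profile. We claim that a bidder paused at $t$ is eventually resumed if and only if $\tau_i(y)<t$. Necessity holds because $y$ always lies in $C_{-i}$. For sufficiency, suppose that she is still paused at the end and $\tau_i(y)<t$. Then she wins at $(t,y)\in C$. As $\phi$ is constant on $C$, type $t$ wins against all of $C_{-i}$. So she could have been resumed, a contradiction.

She therefore follows her path until the first node $t$ with $x\le t\le\tau_i(y)$. A winner meets no such node. For a loser, each node outside $[x,\tau_i(y)]$ sends her to the subtree that contains this whole interval. The first node she meets inside it is thus $T_i(x,\tau_i(y))$. ∎

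#### PROOF OF THEOREM 1

Part 1 follows from Lemma 1, as shown in Section 3.1.

For part 2, we show that (1) and (2) are equalities in every search auction. Fix a bidder. By Lemma 2, her view when she loses is the path to the node $T(x,\tau(y))$ followed by a no. That node is the cutoff of the view.

Two distinct types give the same outcome only if both lose. For $x<x'\le w=\tau(y)$, (3) shows that $T(x',w)=T(x,w)$ if and only if $x'\le T(x,w)$. By (F1), (5) is an equality, and hence so is (1).

Two profiles $y,y'$ give her the same allocation and payment only if she wins at both or loses at both. If she wins at both, or if $\tau(y)=\tau(y')$, her views agree by Lemma 2. For $x\le w'<w$, (3) shows that $T(x,w')=T(x,w)$ if and only if $T(x,w)\le w'$. So (6) and (2) are equalities.

In an index tree, the cutoff maximizes $\Phi$ on $[x,\tau(y)]$. Hence $L=L^*$.

For the last statement, take distributions with full support, $a_i=1$ and $b_i=0$. Then $L^*=0$, and a protocol with $L=0$ would satisfy Definition 3. ∎

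#### PROOF OF THEOREM 2

**Claim 1:** *A deterministic minimizer for a positive specification is equivalent to a search auction with index trees.*

By Theorem 1, its loss is $L^*$. By positivity, (5) and (6) are all equalities, every term discarded in the proof of Lemma 1 is zero, and every losing cutoff maximizes $\Phi$ on $[x,\tau(y)]$. Fix a bidder, and write $t(x,y)$ for her cutoff at a losing profile. We obtain:

- **(a)** If $x\le x'\le t(x,y)$, then $(x,y)$ and $(x',y)$ give the same history.
- **(b)** If $t(x,y)\le\tau(y')\le\tau(y)$, then $(x,y)$ and $(x,y')$ give her the same view.
- **(c)** Her view when she wins depends only on her type.

Take any nonempty interval $[l,u]\subseteq[1,M]$. By interleaving, some $y$ has $\tau(y)=u$. Let $v$ be her view at $(l,y)$, and let $r=t(v)$. Then $r$ maximizes $\Phi$ on $[l,u]$.

Consider any $(x,y')$ with $l\le x\le r\le\tau(y')\le u$. By (b), the profile $(l,y')$ gives the view $v$. By (a), type $x$ acts as type $l$ does at every information set in $v$. So $(x,y')$ gives the view $v$ as well.

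Starting from $[1,M]$, use this $r$ as the root of each interval in the recursion. This yields an index tree $T$. By (3), all losing profiles with $T(x,\tau(y))=r$ share one view, whose cutoff is $r$. Two losing profiles therefore give the same view exactly when they have the same value of $T$. Together with (c), this shows that her views group the profiles as they do in the search auction. The same holds for every bidder, so by (F1) and (F2) the auctioneer's partitions agree too.

**Claim 2:** *Each search auction is, up to equivalence, the only deterministic minimizer for some positive specification.*

Fix a bidder with tree $T$, and let $D(t)$ be the depth of node $t$. Choose any $\nu$ with full support, and let $b=1$. For $2\le t\le M$, set
$$\rho(t)=Q(t)-Q(t-1)-\varepsilon\,\big(D(t)-D(t-1)\big).$$
Set $\rho(t)=1$ for the other types. Interleaving gives $Q(t)>Q(t-1)$, so $\rho$ is positive for small $\varepsilon>0$. Let $a=\sum_t\rho(t)$ and $\mu=\rho/a$.

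Then $\Phi+\varepsilon D$ is constant on $[1,M]$, so $T$ is the only index tree. Do this for every bidder. The claim follows from Theorem 1 and Claim 1. Any other profile of trees has some cutoff that fails to maximize the index. Its loss is strictly larger, so it gives an inequivalent protocol.

**Claim 3:** *A deterministic minimizer for a positive specification is on the Privacy Frontier.*

Coarsening the partitions creates no new violation. If a bidder's partition becomes strictly coarser, some violation to that bidder disappears. If the auctioneer's partition becomes strictly coarser, then by (F2) two profiles that differ in one coordinate are newly merged. They have the same outcome, so again a violation disappears. In either case $L$ falls strictly, contradicting optimality.

Equivalent protocols have equal loss, so the three claims prove the theorem. ∎

### First-Price Auctions

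#### PROOF OF PROPOSITION 1

Take $a=b=1$. Then $L$ is $2/m^3$ times the number of violations. By (4), both indices are constant, so every tree is an index tree. Each threshold in $[1,M_i]$ has probability $1/m$. Hence
$$\frac{m^3}2L^*=\sum_{i=1}^2\ \sum_{1\le x\le w\le M_i}(w-x)=\binom m3+\binom{m+1}3=\sum_{k=1}^{m-1}k^2.$$
Now apply Theorems 1 and 2. ∎

#### PROOF OF THEOREM 3

The function $(t-1)^{i-1}t^{n-i}$ is a polynomial in $t-1$ with nonnegative coefficients and degree $n-1\ge2$. So $\Phi_i$ is strictly concave on $[1,M_i]$. If $r$ is a maximizer, $\Phi_i$ is strictly increasing on $[1,r-1]$ and strictly decreasing on $[r+1,M_i]$. The index trees are therefore exactly those with
$$T(x,w)=\operatorname{median}\{x,r,w\}$$
for some maximizer $r$.

Consider the protocol of Definition 5. A loser with $x>r$ reports $x$ and is asked nothing more. A loser with $x\le r$ passes and then refuses the offers for types $r,r-1,\dots,\tau(y)+1$. There are no such offers if $\tau(y)\ge r$. Losing views thus correspond one to one with the values of $\operatorname{median}\{x,r,\tau(y)\}$. A winner's view depends only on her type. By (F1) and (F2), the protocol is equivalent to the search auction with these trees. Theorem 1 and Claim 1 above give the first two assertions.

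As $m\to\infty$, the index at $q=t/m$ converges uniformly to $aq-bq^{n-1}$. This function has the unique maximizer $s$ on $[0,1]$, so $r_i/m\to s$. The pair $(x/m,\tau_i/m)$ converges in distribution to independent variables $(U,W)$ with distribution functions $q$ and $q^{n-1}$. Let $S=\operatorname{median}\{U,s,W\}$. Since (1) and (2) are equalities,
$$\alpha_i\to2\,\mathbb E[\mathbf 1\{U<W\}(W-S)]=2\int_s^1\Pr[U<q<W]\,dq,$$
$$\beta_i\to2\,\mathbb E[\mathbf 1\{U<W\}(S^{n-1}-U^{n-1})]=2\int_0^s\Pr[U<q<W]\,d(q^{n-1}).$$
Substituting $\Pr[U<q<W]=q(1-q^{n-1})$ gives the stated formulas.

If $a=b$, then $s^{n-2}=1/(n-1)$, so $1-s\sim\ln n/n$. The first limit is $1-s^2+O(1/n)$. The second is at most $2s^n=O(1/n)$. ∎

#### PROOF OF PROPOSITION 2

The limits for sealed bidding and the descending auction are the two integrals above at $s=0$ and $s=1$. Under descending-holdout, one bidder has the descending limit and the others have the sealed-bid limit.

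For the hybrid, take independent copies $U',W'$ of $U,W$. Ties, including ties with the switching price, have vanishing probability. The auctioneer separates two losing types exactly when the sealed stage is reached. In the limit, a violation to the auctioneer is thus the event $\max\{U,U'\}<W<p$, which has probability $\bar\alpha p^{n+1}$.

A winner's view depends only on her type. A loser separates two rival profiles unless both lead to the sealed stage. A violation to the bidder therefore has limiting probability
$$\Pr[U<\min\{W,W'\}]-\Pr[U<\min\{W,W'\},\ \max\{W,W'\}<p]=\bar\beta\,(1-p^{2n-1}).$$
The powers of $p$ arise by rescaling, because the two events involve $n+1$ and $2n-1$ uniform types respectively. The last assertion follows from $\bar\beta\ge\bar\alpha$ and $p^{n+1}\ge p^{2n-1}$. ∎

### Second-Price Auctions

#### PROOF OF PROPOSITION 3

Let $n\ge3$. When bidder $k$ wins, she pays $\max_{j\ne k}(\theta_j+\mathbf 1\{j<k\})$.

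*Lower bound.* Fix $i$. Let $\tau(y)$ be the largest losing type $x$ with $\phi(x,y)=\phi(1,y)$, or $0$ if type 1 wins. As long as $i$ loses, the winner is fixed and the price is nondecreasing in $x$. So Lemma 1 applies.

Let $\sigma$ be the second-highest type in $y$. A type $x\le\sigma-1$ loses and does not affect the price. A type $x\ge\sigma+2$ either wins or sets a higher price than type 1 does. Hence $|\tau(y)-\sigma|\le1$.

Let $\pi=\Pr[x>\tau(y)]$ and $\delta=\min_t\,(1-F(t)+Q(t))$. Note that $\mathbb E[1-F(\tau(y))]=\mathbb E[Q(x)]=\pi$. For all $x,t,w$,
$$F(w)-F(t)+Q(t)-Q(x)\ge\delta-(1-F(w))-Q(x).$$
Adding (1) and (2) therefore gives
$$\alpha_i+\beta_i\ge2(1-\pi)\delta-4\pi.$$

As $m\to\infty$, we have $\pi\to2/n$. Also, $Q(t)$ is at least the probability that every rival's type is at most $t-2$. So
$$\liminf_m\delta\ge\min_{q\in[0,1]}(1-q+q^{n-1})\ge1-(n-1)^{-1/(n-2)}\sim\frac{\ln n}n,$$
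where the second inequality holds because the minimum is attained at $q=(n-1)^{-1/(n-2)}$. This proves the lower bound.

*Upper bound.* For large $n$, define $s$ by $(n-2)(1-s)=\ln n+\ln\ln n$, and use the reporting level $r=\lfloor sm\rfloor$. If at least two bidders report, the price formula shows that the outcome is determined, and the protocol stops. Otherwise the clock finds the two highest bidders and their types, which also determine the outcome.

Let $\eta$ be the probability that fewer than two of $i$'s rivals report. A violation to the auctioneer about $i$ requires either this event or that one of $x,x'$ exceeds $r$. A violation to $i$ requires this event at $y$ or at $y'$. Hence
$$\alpha_i+\beta_i\le2(1-r/m)+3\eta.$$
Finally,
$$\lim_m\eta=s^{n-1}+(n-1)(1-s)s^{n-2}\le\big(1+(n-1)(1-s)\big)e^{-(n-2)(1-s)}=O(1/n).$$
So $\limsup_m(\alpha_i+\beta_i)\le2(1-s)+O(1/n)=(2+o(1))\ln n/n$. ∎
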